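# The Power of Address Shuffling in Networks of Many Identical Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Address shuffling is a basic Moving Target Defense (MTD), yet it only relabels the attack graph and so leaves the usual spectral security measure unchanged. We ask how much it can achieve in the mean-field epidemic model used by Han, Lu and Xu, when the shuffling speed is unlimited. For a network of $m$ copies of an arbitrary directed graph with adjacency matrix $A$, we prove that the optimal epidemic threshold converges, as $m\to\infty$, to

$$\sup_{\theta\le1}\ \inf_{x>0}\ \frac{\sum_v x_v^{\theta-1}(Ax)_v}{\sum_v x_v^{\theta}}.$$

Periodic shuffling within fixed pools approaches this value, and can beat both uniform shuffling and no shuffling by an unbounded factor. In the same limit, we determine the power of MTD that combines shuffling with finitely many configurations. For disjoint, strongly connected sites satisfying a nondegeneracy condition, the threshold exceeds its limit by $(\kappa+o(1))/\ln^2m$, with an explicit constant $\kappa\ge0$.

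**Keywords:** moving target defense, address shuffling, epidemic threshold, positive switched systems

## 1. Introduction

Han, Lu and Xu [8] measure the power of MTD through one number per configuration, $\mu=\beta-\gamma\lambda_1(A)$. Here $\beta$ and $\gamma$ are the cure and infection parameters, and $\lambda_1(A)$ is the spectral radius of the attack-defense structure. Their defender compensates for a configuration with $\mu<0$ by visiting configurations with $\mu>0$.

Their first example of MTD is IP address randomization. Suppose that reachability is a property of addresses, and that the defender merely reassigns the addresses to the hosts. Every resulting structure is isomorphic to the original and has the same $\mu$, so the theorems of [8] give this defender no credit. We ask what quantity replaces $\lambda_1(A)$ when the defender can shuffle, and how the shuffling should be done.

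### 1.1 Our Contributions

We consider $m$ identical sites, such as branch offices or cloud tenants, whose internal structure is an arbitrary directed graph. Hosts may be reassigned to any address at any finite speed.

First, we replace the number $\mu_j$ of configuration $j$ by a function $\mu_j(\theta)$, each value of which is given by a convex program. Let $\pi_j$ be the portion of time spent in configuration $j$. If $\inf_{\theta\le1}\sum_j\pi_j\mu_j(\theta)$ is negative, no strategy removes the infection. If it is positive and $m$ is large, a periodic strategy does (Theorem 1). This also holds for sites linked in a ring.

Second, we characterize the graphs for which uniform shuffling is optimal as $m\to\infty$, and the strongly connected graphs for which shuffling is useless (Corollary 2). We also show that two equally secure configurations can be more powerful together than either is alone.

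Third, we find the leading finite-size correction to the threshold, for disjoint, strongly connected sites under a nondegeneracy condition (Theorem 2). When its constant is positive, coming within $\varepsilon$ of the limit takes $\exp(\Theta(\varepsilon^{-1/2}))$ sites.

### 1.2 The Science

A shuffle cannot change any power mean of the infection probabilities, so each power mean limits what shuffling can do. Theorem 1 says that with many sites these are the only limits. The strategies that approach them need not equalize risk. They keep pools of hosts at different risk levels and equalize growth rates within each pool.

### 1.3 Related Work

The static spectral threshold is well known [4]. Address randomization against hitlist worms was studied in [1]. The criterion $\sum_j\pi_j\mu_j>0$ appears in [8] for a fixed structure with changing parameters. For changing structures, [8] gives sufficient conditions.

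Our threshold is the lower Lyapunov exponent of a positive switched system. This exponent can be smaller than that of every convex combination of the modes [2]. Guglielmi, Laglia and Protasov [7] and Maiale [11] bracket it numerically using antinorms and discretizations. We obtain a limit formula for a family with up to $(mk)!$ modes, where $k$ is the size of a site.

Lower bounds from homogeneous functionals, including the geometric mean, are classical; see [12]. That technique gives the necessity half of Theorem 1 and settles undirected graphs. The effect of averaging on undirected temporal networks is studied in [14]. Engel and Sergeev [6] compare the mean row sum with the Perron roots of static rearrangements of a matrix. To our knowledge, the matching construction for directed graphs and the finite-size law are new.

We borrow two ideas. Klimesh [10] and Turgut [15] characterized catalytic majorization by power means and entropy. As in Turgut's proof, we round to a geometric grid and read multiplicities from a polynomial with nonnegative coefficients. In our problem the vectors are not given, and different ones are needed for different exponents. The form of Theorem 2 is inspired by the cutoff correction of Brunet and Derrida [3] for traveling fronts.

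Section 2 gives the model. Sections 3 and 4 treat many sites and finite-size effects. Section 5 discusses limitations, and Section 6 concludes.

## 2. Cyber Epidemic Dynamics Model Accommodating Shuffling

### 2.1 The Model

A *site* is a loopless directed graph $G=(V,E)$ with $k\ge2$ nodes. We set $A_{vu}=1$ if $u$ can attack $v$, and $A_{vu}=0$ otherwise. The degrees are $d_v^{\rm in}$ and $d_v^{\rm out}$, with common average $\bar d$. Unless stated otherwise, the network consists of $m$ disjoint copies of $G$. Its $mk$ nodes are *addresses*. A *placement* is a bijection from $mk$ hosts to the addresses, and it induces an adjacency matrix $B$ on the hosts.

There are configurations $\mathcal C_j=(G_j,\beta_j,\gamma_j)$, $1\le j\le J$, on a common node set, with $\beta_j,\gamma_j\in(0,1]$. All sites use the same configuration at any moment. A *strategy* specifies a configuration $\sigma(t)$ and a placement with matrix $B(t)$, with finitely many changes in each bounded interval. It has *portions* $\boldsymbol\pi=(\pi_1,\dots,\pi_J)$ if the fraction of time in $\mathcal C_j$ converges to $\pi_j$.

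As in [8], the infection probability of host $h$ obeys

$$\dot i_h=\Big(1-\prod_{h'}\big(1-\gamma_\sigma B_{hh'}i_{h'}\big)\Big)(1-i_h)-\beta_\sigma i_h. \tag{1}$$

A strategy *succeeds* if the solution with $i(0)=\mathbf 1$ tends to zero. By monotonicity, every solution then does. A rule that reacts to $i(t)$ or to coin flips produces a strategy on each run, so our impossibility results cover such rules.

Positive solutions of (1) stay positive. Using $1-e^{-a}\ge a(1-a)$ for the lower bound, we have

$$\big(1-(k+1)\|i\|_\infty\big)\gamma_\sigma Bi-\beta_\sigma i\ \le\ \dot i\ \le\ \gamma_\sigma Bi-\beta_\sigma i. \tag{2}$$

### 2.2 Measuring the Power of Shuffling

**Definition 1 (shuffling threshold).** For a single structure $G$, let

$$\Lambda_m(G)=\inf_{B(\cdot)}\ \limsup_{t\to\infty}\frac1t\ln\|x(t)\|,\qquad \dot x=B(t)x,\quad x(0)=\mathbf 1.$$

By (2) and the comparison principle, some strategy for $(G,\beta,\gamma)$ succeeds if $\beta/\gamma>\Lambda_m$. Conversely, under a successful strategy the first factor in (2) eventually exceeds any $1-\varepsilon$, which gives $\Lambda_m\le\beta/\gamma$. Thus $\Lambda_m$ takes the place of $\lambda_1(A)$.

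**Definition 2 (power of MTD, after [8]).** Let $\pi_1^*(m)$ be the supremum of $\pi_1$ over successful strategies that have portions.

We call the logarithm of a positive coordinate its *height*. For $y\in\mathbb R^V$, define

$$r_v(y)=\sum_uA_{vu}e^{y_u-y_v},\qquad R(\theta,y)=\frac{\sum_ve^{\theta y_v}r_v(y)}{\sum_ve^{\theta y_v}}.$$

The *rate* $r_v$ is the speed at which height $v$ rises under $\dot x=Ax$. For fixed $y$, $R$ extends continuously to $\theta=+\infty$ and $\theta=-\infty$, where it is the average rate of the highest and of the lowest nodes, respectively.

**Definition 3 (profile).** Put

$$\phi_G(\theta)=\inf_yR(\theta,y),\qquad \Lambda_\infty(G)=\sup_{\theta\le1}\phi_G(\theta),\qquad \mu_j(\theta)=\beta_j-\gamma_j\phi_{G_j}(\theta).$$

Powers and products of vectors are taken entrywise, and $e_v$ denotes a coordinate vector.

## 3. Power of Shuffling with Many Sites

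We begin with the basic properties of the profile and a method for building strategies.

**Lemma 1.**

(i) *For finite $\theta\le1$, every set $\{y:R(\theta,y)<c\}$ is connected. A point $y=\ln x$ minimizes $R(\theta,\cdot)$ if and only if*

$$(\theta-1)\,x^{\theta-1}(Ax)+x\,(A^\top x^{\theta-1})=\theta R(\theta,y)\,x^\theta. \tag{3}$$

(ii) *We have $\phi(1)=\min_vd_v^{\rm out}$, $\phi=0$ on $(1,\infty]$, and $\phi(-\infty)=\lim_{\theta\to-\infty}\phi(\theta)=\min_vd_v^{\rm in}$. These infima are approached by $y=\ell e_v$ for suitable $v$, with $\ell\to\infty$ when $\theta\ge1$ and $\ell\uparrow0$ when $\theta=-\infty$.*

*Proof.* (i) For $\theta=0$, $R$ is convex in $y$. Otherwise, the weights $p_v=e^{\theta y_v}/\sum_ue^{\theta y_u}$ parametrize $y$, up to a common shift, by the open simplex. In these coordinates,

$$R=\sum_{v,u}A_{vu}\,p_v(p_u/p_v)^{1/\theta}. \tag{4}$$

The second derivative of a summand in a direction $\dot p$ equals that summand times

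$$\frac{1-\theta}{\theta^2}\Big(\frac{\dot p_u}{p_u}-\frac{\dot p_v}{p_v}\Big)^2. \tag{5}$$

So (4) is convex. Both claims follow, since (3) says that $\nabla_yR=0$.

(ii) The value $R(1,y)$ is a weighted average of the out-degrees. Moreover,

$$R(\theta,\ell e_v)\le d_v^{\rm in}e^{-\ell}+d_v^{\rm out}e^{(1-\theta)\ell}+|E|e^{-\theta\ell},$$

and $R(\infty,\ell e_v)=d_v^{\rm in}e^{-\ell}$ for $\ell>0$. This settles $\theta\ge1$.

A lowest node has $r_v\ge d_v^{\rm in}$, and $R(-\infty,\ell e_v)=d_v^{\rm in}e^{-\ell}$ for $\ell<0$. This gives $\phi(-\infty)$ and bounds the upper limit of $\phi(\theta)$. For $\theta<0$, (4) is at least

$$(\min_v d^{\rm in}_v)\sum_vp_v^{1+1/|\theta|}\ge(\min_v d^{\rm in}_v)\,k^{-1/|\theta|},$$

which bounds the lower limit. ∎

As an infimum of continuous functions, $\phi$ is upper semicontinuous. Hence it attains the value $\Lambda_\infty$ on $[-\infty,1]$.

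Now fix $\boldsymbol\pi$, a placement matrix $B_j$ for each configuration, and a vector $x>0$ indexed by the hosts. Put $B=\sum_j\pi_j\gamma_jB_j$. Host $h$ has height $\ln x_h$ and rate $(Bx)_h/x_h$. A *pool* is the set of all hosts of a given height.

Let $\Pi$ be a permutation matrix that shifts each pool cyclically, and let $q$ be its order. The *pool strategy* of period $\varepsilon$ runs through all pairs $(a,j)$ with $0\le a<q$. For each pair, it uses $\mathcal C_j$ with matrix $\Pi^aB_j\Pi^{-a}$ for time $\varepsilon\pi_j/q$.

**Lemma 2.** *Suppose the average rate in every pool is at most $c$, and let $c'>c$. Under the pool strategy with sufficiently small period, every solution of $\dot z=\gamma_{\sigma(t)}B(t)z$ is $O(e^{c't})$.*

*Proof.* Let $\bar B=q^{-1}\sum_a\Pi^aB\Pi^{-a}$. Since $\Pi x=x$, the vector $\bar Bx$ is the average of $Bx$ over each pool. So $\bar Bx\le cx$. The transition matrix of one period is nonnegative and equals $I+\varepsilon\bar B+O(\varepsilon^2)$. For small $\varepsilon$, it therefore maps $x$ to a vector that is at most $e^{c'\varepsilon}x$. ∎

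### 3.1 Characterizing the Power

Define the concave function

$$F(\boldsymbol\pi)=\inf_{\theta\le1}\ \sum_j\pi_j\mu_j(\theta).$$

**Theorem 1.**

(a) *If $F(\boldsymbol\pi)<0$, then for every $m$, no strategy with portions $\boldsymbol\pi$ succeeds.*

(b) *If $F(\boldsymbol\pi)>0$, then for all sufficiently large $m$, some pool strategy with portions $\boldsymbol\pi$ drives $i(t)$ to zero exponentially fast.*

We use Pólya's theorem [13], [9, Theorem 56]: if a real homogeneous polynomial $P(z_0,z_1)$ is positive on the segment $z_0,z_1\ge0$, $z_0+z_1=1$, then all coefficients of $(z_0+z_1)^NP$ are positive for large $N$.

*Proof.* (a) Choose a finite $\theta$ with $\sum_j\pi_j\mu_j(\theta)<0$. Let $\Psi=\theta^{-1}\ln\sum_hi_h^\theta$, or the average of the $\ln i_h$ if $\theta=0$. Since $i\le\mathbf 1$, $\Psi$ is bounded above.

The derivative $\dot\Psi$ is the average of $\dot i_h/i_h$ with weights $i_h^\theta$. Suppose $i(t)\to0$. Grouping the hosts by their current site and using (2), we get, for every $\varepsilon>0$ and all large $t$,

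$$\dot\Psi\ge(1-\varepsilon)\gamma_\sigma\phi_{G_\sigma}(\theta)-\beta_\sigma.$$

For small $\varepsilon$ the right side has a positive time average, a contradiction.

(b) Write $\omega_j=\pi_j\gamma_j$, and let $r^j$ and $R_j$ refer to $G_j$. By Lemma 1(ii), we can choose $c$ such that

$$\sum_j\omega_j\phi_{G_j}(\theta)<c<\sum_j\pi_j\beta_j\qquad\text{for all }\theta\in[-\infty,\infty].$$

By Lemma 2 and (2), it suffices to find heights and placements for which every pool has average rate at most $c$.

*Step 1: blocks.* A tuple $(y^1,\dots,y^J)$ of height vectors defines a *block* of $k^J$ hosts. The host $(v_1,\dots,v_J)\in V^J$ has height $\sum_jy^j_{v_j}$. In $\mathcal C_j$, the hosts that agree outside coordinate $j$ share a site, and $v_j$ is the address within that site. So the block fills $k^{J-1}$ sites in every configuration.

The rate of a host is $\sum_j\omega_jr^j_{v_j}(y^j)$. The weights $e^{\theta\cdot\text{height}}$ factor over the coordinates, so the weighted average rate of the block is

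$$\sum_j\omega_jR_j(\theta,y^j). \tag{6}$$

For each $\theta\in[-\infty,\infty]$, some block with rational $y^1,\dots,y^J$ makes (6) less than $c$. For finite $\theta$ this follows from continuity in $y$, and for $\theta=\pm\infty$ from Lemma 1(ii). Since (6) is continuous in $\theta$, compactness gives finitely many blocks, indexed by $b$, that together serve every $\theta$.

*Step 2: multiplicities.* Shift each block so that its lowest height is zero. All heights then have the form $\Delta n_h$, with a common $\Delta>0$ and integers $n_h\ge0$. Let $N_b$ be the largest $n_h$ in block $b$, and define

$$P_b(z_0,z_1)=\sum_{h\in b}\big(c-\text{rate}(h)\big)\,z_1^{n_h}z_0^{N_b-n_h}.$$

At the point of the segment with $z_1/z_0=e^{\Delta\theta}$, $P_b$ is a positive multiple of $c$ minus (6). This includes the two endpoints. Hence $\sum_b\max(P_b,0)\,P_b$ is positive on the whole segment.

Approximate $\max(P_b,0)$ uniformly by its Bernstein polynomial of degree $N-N_b$. In homogeneous form, this is a polynomial $Q_b(z_0,z_1)$ with nonnegative coefficients. For large $N$, the form $\sum_bQ_bP_b$ is positive on the segment.

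By Pólya's theorem, after multiplying every $Q_b$ by a common power of $z_0+z_1$ and increasing $N$ accordingly, all $N+1$ coefficients of $\sum_bQ_bP_b$ are positive. This property survives small perturbations and scaling. We may therefore assume that

$$Q_b=\sum_ln_{b,l}\,z_1^lz_0^{N-N_b-l}$$

with nonnegative integers $n_{b,l}$.

*Step 3: pools.* For each $b$ and $l$, take $n_{b,l}$ copies of block $b$, raised by $l\Delta$. The sum of $c-\text{rate}(h)$ over the pool of height $n\Delta$ is the coefficient of $z_1^nz_0^{N-n}$ in $\sum_bQ_bP_b$, which is positive.

Let this collection fill $m_0$ sites. Repeat it $\lfloor m/m_0\rfloor$ times, and give all remaining hosts height zero. Their contribution is bounded, while the surplus of every pool grows linearly in $m$. So every pool has average rate below $c$ for large $m$. ∎

**Corollary 1.**

(i) *For every $G$, we have $\Lambda_m\ge\Lambda_\infty$ for all $m$, and $\Lambda_m\to\Lambda_\infty$.*

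(ii) *If $F$ is positive somewhere, then*

$$\lim_{m\to\infty}\pi_1^*(m)=\max\Big\{\pi_1:\ \sum_j\pi_j\mu_j(\theta)\ge0\ \text{ for all }\theta\le1\Big\}.$$

*Proof.* Part (i) is the case $J=1$. For (ii), concavity shows that every $\boldsymbol\pi$ with $F\ge0$ is a limit of points with $F>0$. ∎

The cost measure of [8] is handled in the same way. Fix a value of $\pi_1$ for which $F>0$ is feasible, and let $\mathcal C_j$ cost $c_j$ per unit time. The least cost then converges to the minimum of $\sum_j\pi_jc_j$ subject to $F\ge0$.

**Proposition 1 (linked sites).** *Give each edge $(u,v)$ of each $G_j$ a fixed integer offset $o$, and let it join node $u$ of site $l$ to node $v$ of site $l+o \pmod m$, for every $l$. Theorem 1 and Corollary 1 hold for these rings of sites.*

*Proof.* The summands of (4) are convex and homogeneous of degree one, hence subadditive. Replacing the weights of the $m$ copies of each node by their sum therefore cannot increase the weighted average rate. For $\theta=0$, average the heights and use Jensen's inequality instead. So the weighted average rate is still at least $\phi_{G_j}(\theta)$, which proves (a).

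In (b), the sites carry a number of distinct height vectors that is bounded independently of $m$. In each configuration, place sites with equal height vectors consecutively on the ring. Only $O(1)$ hosts change their rate, each by $O(1)$, and the surplus in Step 3 absorbs this. ∎

### 3.2 Algorithm for Launching Near-Optimal Shuffling

The proof gives the following procedure, which needs no observation of the infection.

**Algorithm 1.** INPUT: the configurations, and portions with $F(\boldsymbol\pi)>0$. OUTPUT: a successful strategy for all large $m$.

1. Choose $c$ and finitely many blocks as in Step 1.
2. Increase $N$ until there are $n_{b,l}\ge0$ for which every coefficient of $\sum_bQ_bP_b$ is at least 1. This is a linear feasibility problem.
3. Scale and round the solution, and form the pools as in Step 3.
4. Run the pool strategy with a period small enough for Lemma 2.

### 3.3 When Simpler Strategies Are Optimal

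Never shuffling gives $\Lambda_m\le\lambda_1(A)$. *Uniform shuffling* uses a single pool, and Lemma 2 with $x=\mathbf 1$ gives $\Lambda_m\le\bar d$.

**Corollary 2.**

(i) *$\Lambda_\infty=\bar d$ if and only if one of the vectors $d^{\rm in}-\bar d\,\mathbf 1$ and $d^{\rm out}-\bar d\,\mathbf 1$ is a nonnegative multiple of the other. In that case, which includes all undirected graphs, $\Lambda_m=\bar d$ for every $m\ge1$.*

(ii) *Let $G$ be strongly connected with right Perron vector $x$. Then $\Lambda_\infty=\lambda_1(A)$ if and only if $x$ is constant or $x^{-s}$ is a left Perron vector for some $s\ge0$.*

*Proof.* We have $R(\theta,0)=\bar d$ for all $\theta$. So $\Lambda_\infty=\bar d$ exactly when $y=0$ is a minimizer for some $\theta\in[-\infty,1]$. For finite $\theta$, (3) reads

$$d^{\rm out}-\bar d\,\mathbf 1=(1-\theta)(d^{\rm in}-\bar d\,\mathbf 1).$$

For $\theta=-\infty$, the condition is that $d^{\rm in}$ is constant. This proves (i).

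Likewise, $R(\theta,\ln x)=\lambda_1$ for all $\theta$, and (3) reads $A^\top x^{\theta-1}=\lambda_1x^{\theta-1}$. For $\theta=-\infty$ the condition is $\min_vd^{\rm in}_v=\lambda_1$. By irreducibility, this holds exactly when $x$ is constant. ∎

**Example 1 (an unbounded gain).** Let $G$ be the disjoint union of a complete graph on $s\ge2$ nodes and a transitive tournament on $s^2$ nodes. Then $\lambda_1=s-1$ and $\bar d\ge s(s-1)/2$.

Put the complete graph at height zero. Let the heights increase steeply along the tournament, from far below zero to far above. The tournament's rates tend to zero, so $\phi(\theta)=0$ for $\theta\neq0$ and $\phi(0)\le(s-1)/(s+1)$. Hence $\Lambda_\infty<1$.

**Example 2 (two configurations beat one).** Take $k=4$, $\beta_j=1/2$ and $\gamma_j=1/4$. Let $G_1$ be complete. Let $G_2$ have the edges $1\leftrightarrow2$, $1\to3$ and $2\to4$, and let $G_3$ be its reversal. Both $G_2$ and $G_3$ have $\lambda_1=\Lambda_\infty=1$, attained at $\theta=-\infty$ and $\theta=1$, respectively.

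The heights $(0,0,\ell,\ell)$ with $\ell\to\pm\infty$ show that $\phi_{G_2}$ vanishes for $\theta>0$, that $\phi_{G_3}$ vanishes for $\theta<0$, and that both are at most $1/2$ at zero. By (3), $\phi_{G_1}=3$ for $\theta\le1$. So $F\ge0$ reads

$$3\pi_1+\max(\pi_2,\pi_3)\le2.$$

The limiting power is $1/2$ with either secure configuration alone, and $3/5$ with both. By contrast, the optimal strategies in [8, Theorems 2 and 5] use only the best secure configuration.

## 4. Power of Shuffling with Finitely Many Sites

In this section there is one structure $G$, which is strongly connected, and the sites are disjoint. For a positive $C^1$ function $w$, put

$$R_w(y)=\frac{\sum_vw(y_v)r_v(y)}{\sum_vw(y_v)}.$$

**Lemma 3.**

(i) *Let $0<\varepsilon\le1$. If $-C\le(\ln w)'\le1-\varepsilon$ and $R_w(y)\le C$, then $\max y-\min y$ is bounded in terms of $k$, $\varepsilon$ and $C$.*

(ii) *For finite $\theta<1$, $R(\theta,\cdot)$ has a unique minimizer $y(\theta)$ with coordinate sum zero. Both $y(\theta)$ and $\phi(\theta)$ are smooth on $(-\infty,1)$.*

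*Proof.* (i) Scale $w$ so that $\sum_vw(y_v)=1$. Let $a<b$ be consecutive heights. Some edge $(u,v)$ has $y_u\ge b$ and $y_v\le a$. Since $w(z)e^{-z}$ decreases,

$$C\ge w(y_v)e^{y_u-y_v}\ge w(a)e^{b-a}\ge\max\{w(a),w(b)\}\,e^{\varepsilon(b-a)}.$$

Some height has weight at least $1/k$, so the gaps next to it are bounded. The weights of the neighboring heights are then bounded below, and we continue outward by induction.

(ii) A minimizer exists by (i). By (5) and connectivity, the Hessian of (4) is positive definite along the simplex. For $\theta=0$, the Hessian in $y$ is positive definite on vectors of sum zero. Uniqueness follows, and the implicit function theorem gives smoothness. ∎

**Theorem 2.** *Let $G$ be strongly connected. Suppose $\phi$ attains its maximum over $[-\infty,1]$ at a single point $\theta_*$, with $-\infty<\theta_*<1$ and $\phi''(\theta_*)<0$. Put*

$$H=-\tfrac12\phi''(\theta_*),\qquad D=\tfrac12\,\partial_\theta^2R(\theta_*,y_*),\qquad y_*=y(\theta_*).$$

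*Then, for $m$ disjoint sites and $m\to\infty$,*

$$\Lambda_m=\Lambda_\infty+\frac{\kappa+o(1)}{\ln^2m},\qquad \kappa=\frac{\pi^2\theta_*^2D^2}{H}.$$

Since $R(\theta,y_*)\ge\phi(\theta)$, with equality at $\theta_*$, we have

$$\partial_\theta R(\theta_*,y_*)=0,\qquad D\ge-H. \tag{7}$$

When $D=-H$, the constant is $\pi^2\theta_*^2|\phi''(\theta_*)|/2$, which has the form found in [3]. In general it differs, because the defender can vary the heights within a site.

Define

$$S(\theta,y)=\tfrac12\sum_vp_v\big(r_v(y)-R(\theta,y)\big)y_v^2,$$

with the weights $p_v$ of Lemma 1. Differentiation gives $\partial_\theta^2R=2S-2(\sum_vp_vy_v)\,\partial_\theta R$. Hence

$$S(\theta_*,y_*)=D. \tag{8}$$

We prove the lower bound here. The matching construction is in the Appendix.

*Proof of the lower bound.* If $\kappa=0$, use Corollary 1. Otherwise, we replace the power mean by a mean whose exponent varies slowly with the height.

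*Step 1: the weight.* Fix $\delta\in(0,1)$, and put

$$L=\frac{(1+\delta)\ln m}{|\theta_*|},\qquad \tau=\frac{(1-\delta)\pi}{L}.$$

Let $I=[-L,0]$ if $\theta_*>0$, and $I=[0,L]$ if $\theta_*<0$. Let $\bar z$ be its midpoint. On $I$, define

$$\vartheta(z)=\theta_*+\frac DH\,\tau\tan\big(\tau(z-\bar z)\big),$$

and extend $\vartheta$ continuously by constants. Then $\vartheta=\theta_*+O(1/L)$ everywhere. On $I$ we have $\vartheta'=O(L^{-2})$, $\vartheta''=O(L^{-3})$ and

$$D\vartheta'-H(\vartheta-\theta_*)^2=D^2\tau^2/H. \tag{9}$$

Let $w(z)=\exp\int_0^z\vartheta$ and $c=\Lambda_\infty+(1-\delta)D^2\tau^2/H$.

*Step 2: slow sites.* Call $y\in\mathbb R^V$ *slow* if $R_w(y)<c$. By Lemma 3, the heights of a slow vector lie within a bounded distance of each other, uniformly for large $m$. We claim that for large $m$ they cannot all lie in $I$.

Suppose they do. Let $z$ be their average and $\hat y=y-z\mathbf 1$. Expanding $\ln w$ at $z$ gives

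$$R_w(y)=R(\vartheta(z),\hat y)+\vartheta'(z)\,S(\vartheta(z),\hat y)+O(L^{-3}).$$

In particular, $R(\theta_*,\hat y)\le\Lambda_\infty+o(1)$. Compactness and uniqueness of the minimizer force $\hat y=y_*+o(1)$, uniformly in $y$. By (8) and (9),

$$R_w(y)\ge\phi(\vartheta(z))+D\vartheta'(z)+o(L^{-2})=\Lambda_\infty+D^2\tau^2/H+o(L^{-2})>c.$$

This contradiction proves the claim.

*Step 3: the mean.* Let $\psi(z)=\int_{-\infty}^zw$ if $\theta_*>0$, and $\psi(z)=\int_z^\infty w$ if $\theta_*<0$. Take any strategy, and let $y_h(t)=\ln x_h(t)$ with $x$ as in Definition 1. Define $Z(t)$ by

$$\sum_h\psi(y_h-Z)=\psi(0).$$

There is exactly one solution, since $\psi$ is strictly monotone with range $(0,\infty)$. Every $y_h-Z$ lies on the same side of zero as $I$. With $w_h=w(y_h-Z)$, differentiation gives

$$\dot Z=\frac{\sum_hw_h\dot y_h}{\sum_hw_h}.$$

For large $m$ we have $w/(2|\theta_*|)\le\psi\le2w/|\theta_*|$, so $\sum_hw_h\ge1/4$.

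If the shifted heights $y_h-Z$ of a site are not slow, the site contributes a nonnegative amount to $\sum_hw_h(\dot y_h-c)$. If they are slow, Step 2 puts them all at distance at least $L-O(1)$ from zero. Their weights are then $O(e^{-|\theta_*|L})=O(m^{-1-\delta})$. Since $\dot y_h\ge0$, we obtain

$$\dot Z\ge c-O(m^{-\delta}).$$

Finally, $Z$ increases with each $y_h$ and commutes with common shifts. So $Z-\max_hy_h$ is bounded above in time, and $\Lambda_m\ge c-O(m^{-\delta})$. Letting $m\to\infty$ and then $\delta\to0$ proves the lower bound. ∎

**Example 3 (a positive constant).** Take three groups of 16 nodes, and let

$$M=\begin{pmatrix}9&1&0\\4&12&1\\0&16&0\end{pmatrix}.$$

Node $l$ of group $b$ attacks nodes $l+1,\dots,l+M_{ab} \pmod{16}$ of group $a$. This graph is strongly connected, with $\bar d=43/3$ and $\lambda_1\approx13.95$.

Let $x$ take the values $(\frac12,1,2)$ on the three groups. The rates are $(11,16,8)$, so

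$$R(\theta,\ln x)=12-\frac{(2^{\theta+1}-1)^2}{1+2^\theta+4^\theta}.$$

At $\theta=-1$, equation (3) reads $(-44,-32,-8)+(20,20,2)=(-24,-12,-6)$, which is true. Hence $\Lambda_\infty=12$, attained only at $\theta_*=-1$. Also $D=-\frac47\ln^22$, and $H\ge-D>0$ by (7).

Theorem 2 therefore applies with $\kappa>0$. Running copies of a strategy in parallel shows that $\Lambda_{qm}\le\Lambda_m$ for every positive integer $q$. So no finite number of sites attains the limit for this graph.

## 5. Limitations of the Model

First, the exact formulas concern many identical sites. For a single directed graph we prove only $\Lambda_\infty\le\Lambda_1\le\min(\bar d,\lambda_1)$, and Example 3 shows that the first inequality can be strict.

Second, shuffles are free and may be frequent, and any host can take any address. We do not optimize the number of shuffles.

Third, (1) is a mean-field equation. Our lower bounds do not apply to a defender who observes which hosts are actually infected in the underlying random process.

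## 6. Conclusion

In the mean-field model with many identical sites and unlimited shuffling speed, the power of address shuffling is determined by the profile $\phi_G(\theta)$. Power means give the obstructions, and periodic shuffling within pools matches them in the limit. Under the conditions of Theorem 2, the remaining gap is $(\kappa+o(1))/\ln^2m$. The threshold of a single directed network, and the effect of a bound on the shuffling speed, remain open. One lead for the former is that $k\phi_G(0)$ is the optimal value of the classical matrix balancing problem [5].

## Appendix: The Upper Bound in Theorem 2

We spread the sites over a long range of heights, with a density whose exponential slope varies slowly. We then round the heights and apply Lemma 2.

Fix $\delta>0$ and put

$$\alpha=\frac{D+\delta}H,\qquad a=4\delta+\alpha(D+\delta),\qquad b=2\delta+\alpha D.$$

By (7), we have $\alpha>-1$. Therefore

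$$b=D^2/H+\delta(2+D/H)>0,\qquad a-b=\delta(2+\alpha)>\delta.$$

**Step 1: a path through the saddle point.** Let $Q(\xi,\xi')=R(\theta_*+\xi,\,y(\theta_*+\xi'))$. We have $Q(\xi,\xi)=\phi(\theta_*+\xi)$, $\partial_2Q(\xi,\xi)=0$ and $\partial_1^2Q(0,0)=2D$. These identities determine the expansion

$$Q=\Lambda_\infty-H\xi^2+(D+H)(\xi-\xi')^2+O(|\xi|^3+|\xi'|^3). \tag{10}$$

For small $|s|$, define $\theta(s)=\theta_*+(2+\alpha)s$ and $Y(s)=y(\theta_*+\alpha s)$. Since $Q$ is smooth, (10) gives

$$R(\theta(s),Y(s))=\Lambda_\infty-as^2+O(|s|^3), \tag{11}$$

$$\frac{d}{ds}\Big|_{s=0}\partial_\theta R(\theta(s),Y(s))=4D-2H\alpha. \tag{12}$$

Consider the open set where $R(\theta,y)<\Lambda_\infty$. Let $U_-$ be its part with $\theta<\theta_*$, and $U_+$ its part with $\theta_*<\theta<1$. Each is connected: its slice at each $\theta$ is connected by Lemma 1(i), and contains the continuously varying point $y(\theta)$.

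By assumption, $\phi(1)$ and $\phi(-\infty)$ are less than $\Lambda_\infty$. By Lemma 1(ii) and continuity in $\theta$, there are points $(\theta_\pm,\ell_\pm e_{v_\pm})\in U_\pm$ with

$$\ell_-<0<\ell_+,\qquad r_{v_\pm}(\ell_\pm e_{v_\pm})<\Lambda_\infty. \tag{13}$$

Extend $(\theta(s),Y(s))$ to a smooth path on $[-1,1]$ that joins these two points, lying in $U_-$ for $s<0$ and in $U_+$ for $s>0$. The path is now fixed.

**Step 2: a continuum of sites.** For small $\tau>0$, let

$$\eta(s)=\min(\tau^2+s^2,\sqrt\tau).$$

Solve $ds/dz=\eta(s)$ with $s(0)=-1$, and define $T$ by $s(T)=1$. As $\tau\to0$,

$$T=\int_{-1}^1\frac{ds}{\eta(s)}=\frac{\pi+o(1)}\tau.$$

Let $\nu(z)$ be proportional to $\exp\big(-\int_0^z\theta(s(z'))\,dz'\big)$, with minimum 1 on $[0,T]$. For any fixed neighborhood of zero, the set of $z$ with $s(z)$ outside it has length $O(\tau^{-1/2})$. Therefore $\int_0^T|\theta(s(z))-\theta_*|\,dz=o(1/\tau)$, and

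$$\int_0^T\nu\le\exp\frac{\pi|\theta_*|+o(1)}\tau. \tag{14}$$

Distribute site labels $z\in[0,T]$ with density $\nu$. Give node $v$ of site $z$ the height

$$f_v(z)=z+Y_v(s(z)).$$

For small $\tau$ we have $1/2\le f_v'\le2$. At a height $\zeta=f_v(z_v)$, copies of node $v$ have density and rate

$$\rho_v(\zeta)=\frac{\nu(z_v)}{f_v'(z_v)},\qquad \tilde r_v(\zeta)=r_v\big(Y(s(z_v))\big).$$

Put $\rho_v=0$ outside the range of $f_v$. The occupied heights form the interval $[\ell_-,T+\ell_+]$, on which $\sum_v\rho_v\ge1/2$.

**Step 3: the average rate at each height.** We claim that, for small $\tau$ and every occupied $\zeta$,

$$\frac{\sum_v\rho_v(\zeta)\tilde r_v(\zeta)}{\sum_v\rho_v(\zeta)}\le\Lambda_\infty+(b+\delta)\tau^2. \tag{15}$$

For $\zeta>T$, only node $v_+$ occurs, and $s(z_{v_+})=1-o(1)$. So (13) gives (15). The case $\zeta<0$ is the same.

For $\zeta\in[0,T]$, every node occurs. Evaluate $\theta$, $Y_v$, $r_v=r_v(Y)$ and $\eta$ at $s=s(\zeta)$, and let primes on $\theta$, $Y_v$ and $r_v$ denote $d/ds$. The function $\eta(\cdot)$ has Lipschitz constant at most $2\tau^{1/4}$. Hence $\eta(s(z))=(1+o(1))\eta$ whenever $|z-\zeta|$ is bounded. Uniformly in $\zeta$, it follows that

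$$s(z_v)=s-\eta Y_v+o(\eta),\qquad z_v-\zeta=-Y_v+\eta Y_vY_v'+o(\eta).$$

Consequently,

$$\frac{\rho_v(\zeta)}{\nu(\zeta)}=e^{\theta Y_v}\Big[1-\eta\big(\theta Y_vY_v'+\tfrac12\theta'Y_v^2+Y_v'\big)+o(\eta)\Big],$$

$$\tilde r_v(\zeta)=r_v-\eta Y_vr_v'+o(\eta).$$

Put $W=\sum_ve^{\theta Y_v}$ and $g_v=e^{\theta Y_v}(r_v-\Lambda_\infty)$. Multiplying the two expansions gives

$$\frac{\sum_v\rho_v(\tilde r_v-\Lambda_\infty)}{\nu(\zeta)W}=R(\theta,Y)-\Lambda_\infty+\eta\,\big(\Gamma(s)+o(1)\big), \tag{16}$$

where $\Gamma$ is the continuous function

$$\Gamma(s)=\frac1W\Big[\frac{\theta'}2\sum_vg_vY_v^2-\frac d{ds}\sum_vg_vY_v\Big].$$

To evaluate it at zero, note that

$$\sum_vg_vY_v=W\,\partial_\theta R+(R-\Lambda_\infty)\sum_vY_ve^{\theta Y_v}.$$

By (7), (8), (11) and (12),

$$\Gamma(0)=(2+\alpha)D-(4D-2H\alpha)=b.$$

Since $a>b+\delta$, there is $s_0>0$ such that, for $|s|\le s_0$ and small $\tau$, the right side of (16) is at most

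$$-(b+\delta/2)s^2+(b+\delta/2)(\tau^2+s^2)=(b+\delta/2)\tau^2.$$

For $|s|\ge s_0$ it is negative, because $R-\Lambda_\infty$ is bounded above by a negative constant and $\eta\le\sqrt\tau$. Since $\sum_v\rho_v=(1+o(1))\nu(\zeta)W$, (15) follows.

**Step 4: rounding.** Given a large $m$, set

$$\tau=\frac{\pi|\theta_*|+\delta}{\ln m},\qquad N=\frac m{\int_0^T\nu}.$$

By (14), $N$ is at least a fixed positive power of $m$, so $N\ge\tau^{-7}$. Give site $l\in\{1,\dots,m\}$ the label $z$ for which $N\int_0^z\nu=l$.

Divide $[\ell_-,T+\ell_+]$ into equal intervals of length between $\tau^3$ and $2\tau^3$. Round every height down to the left end of its interval. This changes each rate by $O(\tau^3)$, and each interval $K$ becomes a pool.

That pool contains $N\int_K\rho_v+O(1)$ copies of node $v$, and $\tilde r_v$ varies by $O(\tau^3)$ on $K$. Also $N\int_K\sum_v\rho_v\ge\tau^{-4}/2$, so the counting errors change the pool's average rate by $O(\tau^4)$. By (15), every pool has average rate at most $\Lambda_\infty+(b+\delta)\tau^2+O(\tau^3)$.

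Lemma 2, with $J=1$ and $\gamma_1=1$, bounds $\Lambda_m$ by the same quantity. Hence

$$\limsup_{m\to\infty}\,(\Lambda_m-\Lambda_\infty)\ln^2m\le(b+\delta)(\pi|\theta_*|+\delta)^2.$$

As $\delta\to0$, the right side tends to $\pi^2\theta_*^2D^2/H=\kappa$. ∎
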